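\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corr}{Corollary}
\newtheorem{fact}{Fact}
\newtheorem{rem}{Remark}

\newcommand{\bst}{\boldsymbol{\theta}}
\newcommand{\bsth}{\hat{\boldsymbol{\theta}}}
\newcommand{\bnu}{\boldsymbol{\nu}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\mmse}{mmse}

\begin{document}
\title{Cluster-Seeking Shrinkage When Only the Noise Variance Is Known}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the estimation of $\bst\in\mathbb{R}^n$ in i.i.d.\ noise whose variance is known and whose distribution is not. For large $n$, the risk of Lindley's version of the James-Stein estimator depends on the noise only through its variance. Cluster-seeking estimators improve on it, but rely on the noise being Gaussian. Call an estimator \emph{safe} if it is asymptotically no worse than Lindley's for every $\bst$ and every noise distribution. How much of the gain from clustering is available to a safe estimator?

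We construct a safe estimator that attains the minimax risk over all signal and noise laws compatible with the observations, and determine when this risk is below Lindley's. If the noise happens to be Gaussian and $\bst$ takes two values, the answer is all or nothing. When the empirical variance of $\bst$ is at most the noise variance, no safe estimator gains anything. When it is larger, our estimator matches an oracle that knows both the noise law and the empirical law of $\bst$. The oracle is also matched for any finite set of values once the signal is strong enough. For general sub-Gaussian signal and noise, we give a necessary and sufficient condition for a gain in terms of the complex zeros of the moment generating function of the observations. It yields exact thresholds, and shows that amplifying the signal can destroy a gain.
\end{abstract}

\begin{IEEEkeywords}
Shrinkage estimators, empirical Bayes, unknown noise distribution, minimax risk, characteristic functions
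\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{S}{uppose} that a deterministic vector $\bst\in\mathbb{R}^n$ is to be recovered from
\[ \by=\bst+\bw, \]
where the entries of $\bw$ are i.i.d.\ with law $F$. We assume that $F$ has mean zero, a finite fourth moment, and a known variance, which we normalize to one. Nothing else is known about $F$. An estimator $\bsth$ is judged by its risk $R_F(\bst,\bsth):=\E\norm{\bsth(\by)-\bst}^2$.

Let $\bar y$ be the mean of the observations, and put $\tilde\by:=\by-\bar y\mathbf 1$, $\hat V:=\norm{\tilde\by}^2/n$ and $g(x):=\max(1,x)$. Lindley's positive-part version \cite{lindley} of the James-Stein (JS) estimator \cite{js} is
\begin{equation}\label{eq:lindley}
\bsth_L:=\by-b\,\tilde\by,\qquad b:=1/g(\hat V),
\end{equation}
up to replacing $n-3$ by $n$. With $\rho_n:=\norm{\bst-\bar\theta\mathbf 1}^2/n$, its normalized risk is $\rho_n/(1+\rho_n)+o(1)$, whatever $F$ may be.

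Srinath and Venkataramanan \cite{sv} showed that for Gaussian noise one can do much better when the components of $\bst$ form clusters. They split the observations into groups and shrink each group towards its own attractor. A hybrid estimator then chooses between this and $\bsth_L$, and is asymptotically never worse than $\bsth_L$. They suggest extending these ideas to sub-Gaussian noise.

The guarantee for the hybrid does depend on Gaussianity. Take $\bst=\mathbf 0$ and noise uniform on $\{-1,1\}$. With probability tending to one, the two attractors of \cite{sv} are $\pm1$, the estimated normalized loss of the two-cluster estimator is $-1$, and the hybrid returns $\by$. Its normalized risk tends to $1$, while that of $\bsth_L$ tends to $0$. The clusters that it found belonged to the noise.

We therefore call a sequence of estimators \emph{safe} if
\begin{equation}\label{eq:safe}
\limsup_{n\to\infty}\left[\frac1n R_F(\bst,\bsth)-\frac{\rho_n}{1+\rho_n}\right]\le 0
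\end{equation}
for every $F$ as above and every sequence of $\bst$ with $\rho_n$ bounded. The question of this paper is whether a safe estimator can seek clusters at all, and how much it can gain.

The motivating example of \cite{sv} already shows what is at stake. Let half of the $\theta_j$ equal $\tau$ and half equal $-\tau$, and let the noise be Gaussian. If $\tau\le1$, the same histogram of observations arises from a $\mathcal N(0,\tau^2)$ signal in the unit-variance noise $\pm\tau+\mathcal N(0,1-\tau^2)$. Moving observations towards the clusters helps in one case and hurts in the other. Now let $\tau>1$. The characteristic function of the observations vanishes at $\pi/(2\tau)$, and no law of variance one has a characteristic function vanishing so close to the origin. This zero must come from the signal. We will see that it determines the law of the signal completely.

Our results are the following.
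\begin{itemize}
\item We give an explicit safe JS-estimator whose attracting vector is a sinusoidal function of the data (Theorem \ref{thm:sin}). In the example, it improves on $\bsth_L$ for every $\tau>1$.
\item We find the asymptotic minimax risk over all signal and noise laws that produce a given law of observations. A single safe estimator attains it (Theorem \ref{thm:minimax}).
\item For Gaussian noise, no safe estimator improves on $\bsth_L$ when the signal variance is at most one (Theorem \ref{thm:weak}). For every two-valued signal of variance greater than one, safety costs nothing (Theorem \ref{thm:two}). The latter also holds for any finitely-valued signal after sufficient amplification (Theorem \ref{thm:multi}).
\item For sub-Gaussian signal and noise, we characterize the cases in which a safe gain exists (Theorem \ref{thm:zeros}). This gives exact thresholds for the uniform and four-valued signals considered in \cite{sv} (Corollary \ref{cor:ex}).
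\end{itemize}

\subsection{Related work}

That linear shrinkage needs only moment assumptions goes back at least to Efron and Morris \cite{em}; see \cite{fgrs} for risk bounds under non-Gaussian noise. For Gaussian noise, nonparametric empirical Bayes estimators asymptotically attain the risk of the best coordinatewise rule \cite{bg,jz}. Ignatiadis et al.\ \cite{aurora} dispense with knowledge of the noise law by using replicated measurements of each $\theta_j$. Recent work considers robust modifications of the Gaussian rules \cite{kg} and approximately Gaussian noise \cite{cdi}. Liang \cite{liang} assumes, as we do, that only the noise level is known, but aims to approximate the law of a smooth signal as that level tends to zero. To our knowledge, the best risk attainable from one observation per parameter and the noise variance alone had not been determined.

The closest work in spirit is that of Gemelos, Sigurj\'onsson and Weissman \cite{gsw} on denoising over finite alphabets with an uncertain channel. We take from them the criterion of worst-case risk over all source-channel pairs consistent with the output, and the plan of optimizing an empirical version of it. They also note that signal and noise may exchange roles. Theorem \ref{thm:minimax} carries out their plan in our model. Most of our work lies in evaluating the resulting minimax risk.

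Theorem \ref{thm:zeros} can be read as a randomized form of the matching condition under which a conditional mean is linear; see Akyol, Viswanatha and Rose \cite{avr}. Identifiability with unknown noise has been proved for symmetric noise and a signal assumed to have two values \cite{bmv} or to satisfy an indecomposability condition \cite{dh}, and for multivariate signals with dependent components \cite{gll}. In our uniqueness results the competing signal and noise laws are restricted only by the noise variance. The use of Hadamard's factorization to study factors of a law is classical \cite{lo}, and also appears in \cite{gll}. The comparison of variances under exponential tilting in the proof of Theorem \ref{thm:two} is familiar from Lee--Yang theory \cite{newman}.

Section \ref{sec:sin} presents the sinusoidal estimator and Section \ref{sec:minimax} the minimax one. Weak signals and two clusters are treated in Section \ref{sec:two}, and general signals in Section \ref{sec:general}. Section \ref{sec:proofs} contains the proofs, and Section \ref{sec:conc} some open questions.

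\subsection{Notation}

For a law $P$ on $\mathbb R$, $\varphi_P$ is its characteristic function and $M_P(z):=\int e^{zx}dP(x)$. A centered law is sub-Gaussian if $M_P(x)\le e^{Cx^2}$ for some $C$ and all real $x$. We write $P_n\Rightarrow P$ for weak convergence together with convergence of second moments. The empirical laws of the $\tilde y_j$ and of the $\theta_j-\bar\theta$ are $\hat H$ and $G_n$.

Throughout, $G$ is a centered law with finite fourth moment and variance $\rho$, and
\[ H:=G*F,\qquad V:=1+\rho. \]
For a pair of laws $e=(G,F)$, $\E_e$ denotes expectation when $X\sim G$ and $W\sim F$ are independent and $Y=X+W$. Put $\mmse(e):=\E_e(X-\E_e[X|Y])^2$. The asymptotic risk of an estimator at $e$ is
\[ \bar R(e,\bsth):=\sup\ \limsup_{n\to\infty}\frac1nR_F(\bst,\bsth), \]
where the supremum is over sequences of $\bst$ with $G_n\Rightarrow G$. Thus every safe estimator has $\bar R\le\rho/V$. For functions, $\langle\cdot,\cdot\rangle$ and $\norm\cdot$ refer to $L^2(H)$. We assume $n\ge3$.

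\section{A sinusoidal James-Stein estimator}\label{sec:sin}

An attracting vector built from $\by$ is correlated with the noise. In \cite{sv} this correlation is estimated using the Gaussian density. We instead use attracting vectors for which it can be bounded from the variance alone. The tool is the following classical inequality, a form of the Mandelstam--Tamm bound \cite{mt}.

\begin{lemma}\label{lem:cos}
Let $P$ be centered with variance $s^2$, and let $0<st\le\pi/2$ with $s>0$. Then $\re\varphi_P(t)\ge\cos(st)$, with equality only if $P$ is uniform on $\{-s,s\}$. If $st<\pi/2$, then also
$|\varphi_P'(t)|\le s\tan(st)\,|\varphi_P(t)|$.
\end{lemma}

A proof is included in the Appendix. For $0\le t<\pi/2$, the lemma gives
$|\E_e[We^{\ii tY}]|\le|\varphi_H(t)|\tan t$, and the right side can be estimated from the data.

Let $N:=\lceil n^{1/5}\rceil$. For $t\in\{\pi k/(2N):0\le k<N\}$ and complex $a$ with $|a|\le N$, define the attracting vector $\bnu$ and two scalars by
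\[
\nu_j:=\bar y+\re(ae^{\ii t\tilde y_j}),\qquad
c:=\big[1-|a|\,|\varphi_{\hat H}(t)|\tan t\big]_+,\qquad
\Psi(t,a):=\frac{c^2}{g(\norm{\by-\bnu}^2/n)}.
\]
Choose $(t,a)$ measurably to maximize $\Psi$, and set
\begin{equation}\label{eq:sin}
\bsth_S:=\bnu+\left[1-\frac{c}{g(\norm{\by-\bnu}^2/n)}\right](\by-\bnu).
\end{equation}
The choice $a=0$ would give $\bsth_L$.

\begin{thm}\label{thm:sin}
The estimator \eqref{eq:sin} has the following properties.
\begin{enumerate}[(1)]
\item It is safe. More precisely, $R_F(\bst,\bsth_S)/n\le\rho_n/(1+\rho_n)+Cn^{-1/10}$, where $C$ depends only on upper bounds for $\rho_n$ and $\E w_1^4$.
\item If $\varphi_H(t_0)=0$ for some $t_0\in(0,\pi/2)$, then
\[ \bar R(e,\bsth_S)\le1-\frac1{g(D)},\qquad D:=\min_{a\in\mathbb C}\E_e\big(Y-\re(ae^{\ii t_0Y})\big)^2. \]
For Gaussian noise and $G$ uniform on $\{-\tau,\tau\}$ with $\tau>1$, this gives
\begin{equation}\label{eq:sech}
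\bar R(e,\bsth_S)\le\frac{\rho'}{1+\rho'},\qquad \rho':=\tau^2\Big(1-\operatorname{sech}\frac{\pi^2}{4\tau^2}\Big).
\end{equation}
\end{enumerate}
\end{thm}

See Section \ref{pf:sin} for the proof.

\begin{rem}
As $\tau\downarrow1$, the bound \eqref{eq:sech} tends to about $0.454$. Lindley's risk there is $0.5$ and the mmse is about $0.45$. As $\tau\to\infty$ the bound tends to $0$, while Lindley's risk tends to $1$.
\end{rem}

\section{A minimax safe estimator}\label{sec:minimax}

For large $n$ the data reveal $H$, but not necessarily $G$ and $F$. An \emph{explanation} of $H$ is a pair $(G',F')$ of centered laws with $G'*F'=H$ and $\Var F'=1$. Let $\mathcal E(H)$ be the set of explanations. By Jensen's inequality, $G'$ and $F'$ have finite fourth moments, and
\begin{equation}\label{eq:jensen}
M_{G'}(x)\le M_H(x),\qquad M_{F'}(x)\le M_H(x)\qquad(x\in\mathbb R).
\end{equation}
So all explanations of a sub-Gaussian $H$ are sub-Gaussian. For such $H$, our lower bounds remain true if safety is required only for sub-Gaussian noise.

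Under the explanation $e$, the best predictor of the noise is $m_e(y):=\E_e[W|Y=y]$. The best linear predictor is $\ell(y):=y/V$ under all of them. Let $\mathcal K$ be the closed convex hull of $\{m_e:e\in\mathcal E(H)\}$ in $L^2(H)$, and define
\begin{equation}\label{eq:Gamma}
\Gamma(H):=\min_{m\in\mathcal K}\norm{m-\ell}^2.
\end{equation}
Since $\langle m_e,\ell\rangle=1/V=\norm\ell^2$ for all $e$,
\begin{equation}\label{eq:pyth}
1-\norm m^2=\rho/V-\norm{m-\ell}^2\qquad(m\in\mathcal K).
\end{equation}
For $m=m_e$, both sides equal $\mmse(e)$.

Our estimator subtracts from $\bsth_L$ the correction with the largest guaranteed gain. Let $h_1=0,h_2,h_3,\dots$ list the real trigonometric polynomials with rational frequencies and coefficients. Let $J_n$ be the largest integer $J\le\log n$ such that $\norm{h_k}_\infty+\norm{h_k'}_\infty\le\log n$ for all $k\le J$. Then $J_n\to\infty$. Put $\epsilon_n:=n^{-1/4}$, and let $\hat{\mathcal E}$ consist of the pairs $e'=(G',F')$ of centered laws with $\Var F'=1$ such that
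\[
|1+\Var G'-\hat V|<\epsilon_n,\qquad
\Big|\E_{e'}h_k(Y)-\int h_k\,d\hat H\Big|<\epsilon_n\quad(k\le J_n).
\]
Define
\[
\hat\Gamma_k:=\inf_{e'\in\hat{\mathcal E}}2\,\E_{e'}[Wh_k(Y)]-\int\big(2b\,y\,h_k(y)+h_k(y)^2\big)\,d\hat H(y).
\]
These are upper semicontinuous in $\by$, hence measurable. Let $\hat k$ be the first maximizer of $\hat\Gamma_k$ over $k\le J_n$, with $\hat k=1$ if $\hat{\mathcal E}$ is empty. The estimator $\bsth_*$ has components
\begin{equation}\label{eq:star}
\hat\theta_{*,j}:=y_j-b\,\tilde y_j-h_{\hat k}(\tilde y_j).
\end{equation}

\begin{thm}\label{thm:minimax}
For every $H=G*F$, the following hold.
\begin{enumerate}[(1)]
\item The estimator $\bsth_*$ is safe, and $\bar R(e,\bsth_*)\le\rho/V-\Gamma(H)$ for every $e\in\mathcal E(H)$.
\item For any estimator $\bsth$ and any finitely supported probability vector $(\lambda_e)$ on $\mathcal E(H)$,
\begin{equation}\label{eq:lower}
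\sum_e\lambda_e\bar R(e,\bsth)\ge\frac\rho V-\Big\lVert\sum_e\lambda_em_e-\ell\Big\rVert^2.
\end{equation}
In particular, $\sup_{e\in\mathcal E(H)}\bar R(e,\bsth)\ge\rho/V-\Gamma(H)$ and $\bar R(e,\bsth)\ge\mmse(e)$.
\item Every safe estimator has $\bar R(e,\bsth)\ge\rho/V-4\sqrt{\Gamma(H)}$ for every $e\in\mathcal E(H)$.
\item If $H_n\Rightarrow H$, where each $H_n$ is of the same form, then $\liminf_n\Gamma(H_n)\ge\Gamma(H)$.
\end{enumerate}
\end{thm}

The proof is in Section \ref{pf:minimax}.

\begin{rem}\label{rem:use}
By (1) and (3), some safe estimator improves on Lindley's at $e$ if and only if $\Gamma(H)>0$. If $e$ is the only explanation of $H$, then $\bar R(e,\bsth_*)=\mmse(e)$, which cannot be improved even with knowledge of $G$ and $F$. By (4), nearly all of a gain survives if the clusters are given a small width or the noise law is slightly perturbed.
\end{rem}

\section{Weak signals and two clusters}\label{sec:two}

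For an infinitely divisible $F$, such as the Gaussian or Laplace law, let $F^s$ denote its convolution power of order $s\ge0$. Part of such noise can be exchanged with any independent part of the signal that has the same variance.

\begin{thm}\label{thm:weak}
Let $F$ be infinitely divisible and $e=(G,F)$.
\begin{enumerate}[(1)]
\item If $\rho\le1$, then $\Gamma(H)=0$. More generally, $\Gamma(H)=0$ if $G$ is the convolution of $k\le1+\rho$ centered laws, each of variance at most one.
\item If $0<\rho\le1$ and $e':=(F^\rho,\,G*F^{1-\rho})$, then every estimator satisfies
$\bar R(e',\bsth)+\rho\,\bar R(e,\bsth)\ge\rho$.
\end{enumerate}
\end{thm}

Part (2) says that a gain of $\Delta$ over Lindley's estimator at $e$ forces a loss of at least $\rho\Delta$ at $e'$. In particular, an estimator that attains the mmse for all bounded $G$ under Gaussian noise cannot be safe.

For two clusters, the situation reverses as soon as $\rho$ exceeds one.

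\begin{thm}\label{thm:two}
Let $G$ be supported on two points, with arbitrary weights, and let $e=(G,F)$.
\begin{enumerate}[(1)]
\item If $F$ is Gaussian and $\rho>1$, then $e$ is the only explanation of $H$. Consequently, for Gaussian $F$,
\begin{equation}\label{eq:aon}
\min_{\bsth\ \mathrm{safe}}\bar R(e,\bsth)=\bar R(e,\bsth_*)=
\begin{cases}\rho/(1+\rho),&\rho\le1,\\ \mmse(e),&\rho>1.\end{cases}
\end{equation}
\item If the weights are equal and $\rho>1$, then $e$ is the only explanation of $H$ for every noise law $F$. Hence $\bar R(e,\bsth_*)=\mmse(e)$ for every $F$.
\end{enumerate}
\end{thm}

The two theorems are proved in Sections \ref{pf:weak} and \ref{pf:two}.

\begin{rem}
The jump in \eqref{eq:aon} can be large. If the two values are $2\tau$ apart, rounding to the nearer one shows that $\mmse(e)\le4\tau^2\,\mathbb P(\mathcal N(0,1)>\tau)$. For fixed $\rho$, we have $\tau\to\infty$ as one weight tends to zero. So for very unequal clusters, the best safe risk falls from $1/2$ to almost $0$ as $\rho$ crosses one.
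\end{rem}

\section{General and multiple-cluster signals}\label{sec:general}

Let $H$ be sub-Gaussian, so that $M_H$ is entire. Let $z_1,z_2,\dots$ be its distinct complex zeros, with multiplicities $r_1,r_2,\dots$. An explanation $e=(G',F')$ gives $M_H=M_{G'}M_{F'}$, and so divides the zeros between signal and noise. Let $r_k(e)\in\{0,\dots,r_k\}$ be the multiplicity of $z_k$ as a zero of $M_{F'}$.

The noise accounts for a fraction $1/V$ of the variance of $H$. Lindley's estimator is unimprovable exactly when the noise can account, on average, for the same fraction of every zero.

\begin{thm}\label{thm:zeros}
Let $H$ be sub-Gaussian. Then $\Gamma(H)=0$ if and only if, for every finite set $I$ of indices, there is a finitely supported probability vector $(\lambda_e)$ on $\mathcal E(H)$ such that
\begin{equation}\label{eq:share}
\sum_e\lambda_e\,r_k(e)=r_k/V\qquad\text{for all }k\in I.
\end{equation}
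\end{thm}

In particular, $\Gamma(H)>0$ if some zero is never assigned to the noise. By Lemma \ref{lem:cos}, this is the case if $\varphi_H$ vanishes somewhere in $(0,\pi/2)$. For strong signals, more can be said.

\begin{thm}\label{thm:multi}
Let $G_\tau$ be the law of $\tau X$, where $X\sim G$ and $\rho>0$.
\begin{enumerate}[(1)]
\item If $G$ and $F$ are sub-Gaussian and $G$ is not Gaussian, then $\Gamma(G_\tau*F)>0$ for all sufficiently large $\tau$.
\item If $G$ has finite support and $F$ is Gaussian, there is a finite $\tau_0(G)$ such that for $\tau\ge\tau_0(G)$, the pair $e=(G_\tau,F)$ is the only explanation of $G_\tau*F$. Hence $\bar R(e,\bsth_*)=\mmse(e)$.
\end{enumerate}
\end{thm}

In several cases the range of signal strengths that allow a gain can be found exactly. The first two signals below are used as examples in \cite{sv}.

\begin{corr}\label{cor:ex}
Let the noise be Gaussian. A safe estimator can improve on Lindley's estimator
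\begin{enumerate}[(1)]
\item for $G$ uniform on $[-\tau,\tau]$, if and only if $\tau>2$;
\item for $G$ uniform on $\{\pm\tau,\pm\alpha\tau\}$ with $0<\alpha<1$, if and only if $(1+\alpha)\tau>2$;
\item for $G$ with weights $\frac18,\frac38,\frac38,\frac18$ at $-3\tau,-\tau,\tau,3\tau$, if and only if $\tau^2\in(\frac12,\frac23)\cup(1,\infty)$.
\end{enumerate}
\end{corr}

In the third example the gain appears, disappears and appears again as the signal grows. The three results are proved in Sections \ref{pf:zeros}--\ref{pf:ex}.

\section{Proofs}\label{sec:proofs}

\subsection{Mathematical preliminaries}

The next two lemmas are proved in the Appendix.

\begin{lemma}\label{lem:conc}
Let $\rho_n$ be bounded, $e_n:=(G_n,F)$ and $\xi:=\langle\bw,\tilde\by\rangle/n-1$. Let $A_n$ be the event that $e_n\in\hat{\mathcal E}$ and
\[ \Big|\frac1n\sum_jw_jh_k(\tilde y_j)-\E_{e_n}[Wh_k(Y)]\Big|<\epsilon_n\qquad(k\le J_n). \]
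Then, with $C$ depending only on upper bounds for $\rho_n$ and $\E w_1^4$,
\[ \E|\xi|+\E|\hat V-1-\rho_n|\le Cn^{-1/2},\qquad \mathbb P(A_n^c)\le Cn^{-1/4}\log^2n. \]
If $G_n\Rightarrow G$, then along any sequence of outcomes in $A_n$ we have $\hat H\Rightarrow H$, and $G_n'*F_n'\Rightarrow H$ for any choice of $(G_n',F_n')\in\hat{\mathcal E}$.
\end{lemma}

\begin{lemma}\label{lem:compact}
Let $e_n'=(G_n',F_n')$ be pairs of centered laws with $\Var F_n'=1$ and $G_n'*F_n'\Rightarrow H$. For every bounded continuous $h$,
\[ \liminf_n\E_{e_n'}[Wh(Y)]\ge\inf_{e\in\mathcal E(H)}\langle m_e,h\rangle. \]
\end{lemma}

\begin{fact}[Hadamard {\cite[Ch.~5]{ss}}]\label{fact:had}
Let $f$ be entire with $f(0)=1$ and $|f(z)|\le e^{C|z|^2}$, and let $Z$ be its multiset of zeros. Then $\sum_{\zeta\in Z}|\zeta|^{-3}<\infty$ and $f(z)=e^{Q(z)}\prod_{\zeta\in Z}E(z/\zeta)$, where $E(u):=(1-u)e^{u+u^2/2}$ and $Q$ is a polynomial of degree at most two.
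\end{fact}

This applies to $M_P$ for a centered sub-Gaussian law $P$. Near zero, $\log E(u)=-\sum_{q\ge3}u^q/q$. Comparing Taylor coefficients up to order two therefore gives
\begin{equation}\label{eq:had}
M_P(z)=e^{(\Var P)z^2/2}\prod_{\zeta\in Z_P}E(z/\zeta),
\end{equation}
where $Z_P$ is the multiset of zeros of $M_P$. It is invariant under complex conjugation and contains no real number.

\subsection{Proof of Theorem \ref{thm:sin}}\label{pf:sin}

For $t$ in the grid, let $\kappa_t:=\E[w_1e^{\ii tw_1}]/\varphi_F(t)$. By Lemma \ref{lem:cos}, $|\kappa_t|\le\tan t$. The variables $(w_j-\kappa_t)e^{\ii ty_j}$ are independent and have mean zero, whatever $\bst$ is. Let $\eta_t$ be the modulus of their average, and $\eta:=\max_t\eta_t$. Then $\E\eta_t^2=(1+|\kappa_t|^2)/n\le1/(n\cos^2t)$. Since $\cos(\pi k/(2N))\ge(N-k)/N$, summing over the grid gives $\E\eta^2\le2N^2/n$.

Centering the $y_j$ multiplies each $e^{\ii ty_j}$ by the same number of modulus one. Hence, for all allowed $(t,a)$ simultaneously,
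\[
\frac1n\langle\bw,\by-\bnu\rangle\ge1-|a|\,|\varphi_{\hat H}(t)|\tan t-|\xi|-N\eta.
\]
Put $\beta:=c/g(\norm{\by-\bnu}^2/n)\in[0,1]$. The error of \eqref{eq:sin} is $\bw-\beta(\by-\bnu)$. We have $\beta c=\Psi$ and $\beta^2\norm{\by-\bnu}^2/n\le\Psi$, and $\beta=0$ when $c=0$. Expanding the square gives
\begin{equation}\label{eq:sinloss}
\frac1n\norm{\bw-\beta(\by-\bnu)}^2\le\frac{\norm\bw^2}n-\Psi(t,a)+2|\xi|+2N\eta.
\end{equation}
By Lemma \ref{lem:conc}, it follows that $R_F(\bst,\bsth_S)/n\le1-\E\max\Psi+Cn^{-1/10}$. Also
\[ \max\Psi\ge\Psi(0,0)=\frac1{g(\hat V)}\ge\frac1{1+\rho_n}-|\hat V-1-\rho_n|, \]
which proves (1). Taking $a=0$ in \eqref{eq:sinloss} shows in the same way that $\bsth_L$ is safe.

For (2), fix a minimizing $a$ and take grid points $t_n\to t_0$. Along outcomes in $A_n$ we have $\hat H\Rightarrow H$, so $\varphi_{\hat H}$ and $\varphi_{\hat H}'$ converge locally uniformly. Thus at $(t_n,a)$ we have $c\to1$ and $\norm{\by-\bnu}^2/n\to D$. Since $\Psi\ge0$ and $\mathbb P(A_n)\to1$, we get $\liminf\E\max\Psi\ge1/g(D)$.

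In the example, $\varphi_H(t)=\cos(\tau t)e^{-t^2/2}$ and $t_0=\pi/(2\tau)$. Then
\[ \E_e[Y\sin t_0Y]=\tau e^{-t_0^2/2},\qquad \E_e\sin^2t_0Y=\tfrac12(1+e^{-2t_0^2}). \]
Regressing $Y$ on $\sin t_0Y$ gives $D\le1+\tau^2-\tau^2\operatorname{sech}(t_0^2)=1+\rho'$. \qed

\subsection{Proof of Theorem \ref{thm:minimax}}\label{pf:minimax}

For $h\in L^2(H)$, let $\gamma_H(h):=\inf_{e\in\mathcal E(H)}2\langle m_e-\ell,h\rangle-\norm h^2$. The infimum is unchanged if $m_e$ is allowed to range over $\mathcal K$. Let $m^*$ attain the minimum in \eqref{eq:Gamma}, and put $h^*:=m^*-\ell$. Then $\gamma_H(h)\le2\langle h^*,h\rangle-\norm h^2\le\Gamma(H)$. Equality holds at $h=h^*$, because projection onto a convex set gives $\langle m-\ell,h^*\rangle\ge\norm{h^*}^2$ for $m\in\mathcal K$. The functional $\gamma_H$ is continuous since $\norm{m_e-\ell}\le1$. The $h_k$ are dense in $L^2(H)$, by uniqueness of Fourier transforms. Hence
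\begin{equation}\label{eq:dual}
\Gamma(H)=\sup_k\gamma_H(h_k).
\end{equation}

\emph{Part (1).} Expanding the square in \eqref{eq:star}, with $h=h_{\hat k}$,
\[
\frac1n\norm{\bsth_*-\bst}^2=\frac1n\norm{\bsth_L-\bst}^2-\frac2n\sum_jw_jh(\tilde y_j)+\int(2b\,y\,h+h^2)\,d\hat H.
\]
On $A_n$, the right side is at most $\norm{\bsth_L-\bst}^2/n-\hat\Gamma_{\hat k}+2\epsilon_n$. Since $b^2\hat V\le1$, the left side is always at most $3(\norm\bw^2/n+1+\log^2n)$. Its expectation on $A_n^c$ therefore tends to zero, by Lemma \ref{lem:conc} and the Cauchy--Schwarz inequality. As $\bsth_L$ is safe,
\[
\frac1nR_F(\bst,\bsth_*)\le\frac{\rho_n}{1+\rho_n}-\mathbb P(A_n)\inf_{A_n}\hat\Gamma_{\hat k}+o(1).
\]
On $A_n$ we have $\hat\Gamma_{\hat k}\ge\hat\Gamma_1=0$, so $\bsth_*$ is safe.

Now let $G_n\Rightarrow G$, fix $k$, and take any sequence of outcomes in $A_n$. By Lemma \ref{lem:conc}, the integral in $\hat\Gamma_k$ tends to $2\langle\ell,h_k\rangle+\norm{h_k}^2$. Apply Lemma \ref{lem:compact} to pairs that nearly attain the infimum in $\hat\Gamma_k$. This gives $\liminf\hat\Gamma_k\ge\gamma_H(h_k)$. Since $k\le J_n$ eventually, \eqref{eq:dual} yields $\liminf\inf_{A_n}\hat\Gamma_{\hat k}\ge\Gamma(H)$, as required.

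\emph{Part (2).} Let $\bu(\by)$ be the projection of $\by-\bsth(\by)$ onto the ball of radius $2\sqrt n$ about the origin. If $\norm\bw\le2\sqrt n$, then $\norm{\bw-\bu}\le\norm{\bsth-\bst}$. Otherwise $\norm{\bw-\bu}\le2\norm\bw$. So for each noise law, the normalized risk of the estimator $\by-\bu$ exceeds that of $\bsth$ by at most $o(1)$, uniformly in $\bst$. It is also at most $9$.

For $e=(G',F')\in\mathcal E(H)$, draw $\theta_1,\theta_2,\dots$ i.i.d.\ from $G'$. Let $B_n(e)$ be the normalized risk of $\by-\bu$ under noise $F'$, averaged over this draw. Almost surely $G_n\Rightarrow G'$, so the reverse Fatou lemma gives $\limsup B_n(e)\le\bar R(e,\bsth)$.

Under every explanation the $y_j$ are now i.i.d.\ with law $H$, and $\E[w_j|\by]=m_e(y_j)$. With $m:=\sum_e\lambda_em_e$, we obtain
\[
\sum_e\lambda_eB_n(e)=1+\frac1n\sum_j\E\big[u_j^2-2u_jm(y_j)\big]\ge1-\norm m^2.
\]
Together with \eqref{eq:pyth}, this proves \eqref{eq:lower}.

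\emph{Part (3).} Fix $e$ and $s\in(0,1]$. In \eqref{eq:lower}, put weight $s$ on $e$, and weight $1-s$ on a finite mixture whose predictor approximates $m^*$. Safety bounds the risks in that mixture by $\rho/V$. Passing to the limit in the approximation,
\[ s\bar R(e,\bsth)+(1-s)\rho/V\ge\rho/V-\big(s+\sqrt{\Gamma(H)}\big)^2. \]
Take $s=\sqrt{\Gamma(H)}$, or let $s\downarrow0$ if $\Gamma(H)=0$.

\emph{Part (4).} Lemma \ref{lem:compact} gives $\liminf\gamma_{H_n}(h_k)\ge\gamma_H(h_k)$ for each $k$. Now use \eqref{eq:dual}. \qed

\subsection{Proof of Theorem \ref{thm:weak}}\label{pf:weak}

Write $Y=X_1+\dots+X_k+W_1$. Here the $X_j$ are centered with variances $v_j\le1$, $(W_s)$ is a L\'evy process with $W_1\sim F$, and the process and the $X_j$ are independent. For $0\le s\le1$ we have $\E[W_s|W_1]=sW_1$, because $\E[W_se^{\ii tW_1}]=-\ii s\varphi_F'(t)$.

Let $e_j$ be the explanation whose noise is $X_j+W_{1-v_j}$ and whose signal is the rest of $Y$. Then $m_{e_j}(Y)=\E[X_j|Y]+(1-v_j)m_e(Y)$. Sum over $j$, using $\sum_j\E[X_j|Y]=Y-m_e(Y)$ and $\sum_jv_j=\rho$. The result is
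\[ \frac1V\sum_{j=1}^km_{e_j}+\frac{V-k}V\,m_e=\ell. \]
For $k\le V$ this is a convex combination, so $\Gamma(H)=0$. If $\rho\le1$ we may take $k=1$. Then $e_1=e'$, and \eqref{eq:lower} with weights $1/V$ and $\rho/V$ gives (2). \qed

\subsection{Proof of Theorem \ref{thm:two}}\label{pf:two}

Let the atoms of $G$ be $2\tau$ apart, put $t_0:=\pi/(2\tau)$, and assume $\rho>1$. Let $(G',F')$ be any explanation of $H$, so that $\Var G'=\rho$.

We begin with (2). Here $\rho=\tau^2$, so $t_0<\pi/2$ and Lemma \ref{lem:cos} gives $\varphi_{F'}(t_0)\ne0$. Since $\varphi_H(t_0)=0$, we must have $\varphi_{G'}(t_0)=0=\cos(\tau t_0)$. The equality case of Lemma \ref{lem:cos} forces $G'=G$. The zeros of $\varphi_G$ are isolated, so $\varphi_{F'}=\varphi_F$ by continuity.

For (1), we may now assume that the weights are unequal. Then
\[ M_H(z)=Ce^{\mu z+z^2/2}\cosh(\tau(z-x_0)) \]
for some $C>0$, real $\mu$, and real $x_0\ne0$. All zeros lie on the line $\re z=x_0$, and $x_0+\ii t_0$ is one of them.

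For $P\in\{G',F'\}$, let $v_P:=(\log M_P)''(x_0)$. This is the variance of the tilted law $e^{x_0x}dP(x)/M_P(x_0)$. From the formula for $M_H$,
\begin{equation}\label{eq:sumv}
v_{G'}+v_{F'}=1+\tau^2.
\end{equation}
Differentiating the logarithm of \eqref{eq:had} twice and taking real parts,
\begin{equation}\label{eq:tilt}
v_P-\Var P=\sum_{\zeta\in Z_P}\re\Big[\frac1{\zeta^2}-\frac1{(x_0-\zeta)^2}\Big]
\ge\sum_{\zeta\in Z_P}\Big[\frac1{(\im\zeta)^2}-\frac1{|\zeta|^2}\Big].
\end{equation}
Every term on the right is strictly positive, since $x_0\ne0$.

One of the two factors has $x_0+\ii t_0$ as a zero. The characteristic function of its tilted law vanishes at $t_0$. By Lemma \ref{lem:cos}, applied after centering, that tilted law has variance at least $\tau^2$. By \eqref{eq:sumv} and \eqref{eq:tilt}, the other factor $P$ satisfies
\[ \Var P\le v_P\le1. \]
As $\Var G'>1$, this factor is $F'$, and both inequalities are equalities. By \eqref{eq:tilt}, $M_{F'}$ has no zeros. By \eqref{eq:had}, $F'$ is standard Gaussian, and so $G'=G$.

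The statements about risks follow from Remark \ref{rem:use} and Theorem \ref{thm:weak}. \qed

\subsection{Proof of Theorem \ref{thm:zeros}}\label{pf:zeros}

For $m\in L^2(H)$, the function $T_m(z):=\int(m-\ell)e^{zy}dH(y)$ is entire. For an explanation $e=(G',F')$,
\[ \int m_e\,e^{zy}dH=M_{G'}M_{F'}',\qquad \int\ell\,e^{zy}dH=M_H'/V. \]
The logarithmic derivative of $E(z/\zeta)$ is $z^2/(\zeta^2(z-\zeta))$. Apply \eqref{eq:had} to $F'$ and to $H$, and note that the Gaussian factors contribute $zM_H(z)$ to both integrals. For a finite mixture $m=\sum_e\lambda_em_e$, and $z$ not a zero of $M_H$, we get
\begin{equation}\label{eq:T}
T_m(z)=M_H(z)\sum_k\delta_k\,\frac{z^2}{z_k^2(z-z_k)},\qquad \delta_k:=\sum_e\lambda_er_k(e)-\frac{r_k}V.
\end{equation}
Here $|\delta_k|\le r_k$ and $\sum_kr_k|z_k|^{-3}<\infty$.

Suppose that $\Gamma(H)=0$. By \eqref{eq:T}, the derivative of $T_m$ of order $r_k-1$ at $z_k$ equals $\delta_kM_H^{(r_k)}(z_k)/r_k$. By the Cauchy--Schwarz inequality, its modulus is at most $\norm{m-\ell}\,\norm{y^{r_k-1}e^{z_ky}}$. Since $M_H^{(r_k)}(z_k)\ne0$, we have $\delta_k\to0$ along mixtures converging to $\ell$. Thus $(r_k/V)_{k\in I}$ lies in the closure of the convex hull of the vectors $(r_k(e))_{k\in I}$. There are finitely many such vectors, so their convex hull is closed and \eqref{eq:share} holds.

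Conversely, let $m_J$ be a mixture satisfying \eqref{eq:share} for all indices $k\le J$. By \eqref{eq:T}, $T_{m_J}(z)\to0$ whenever $M_H(z)\ne0$. The set $\mathcal K$ is bounded, closed and convex, so a subsequence of $(m_J)$ converges weakly to some $m\in\mathcal K$. Then $T_m$ vanishes identically. By uniqueness of Fourier transforms, $m=\ell$, and so $\Gamma(H)=0$. \qed

\subsection{Proof of Theorem \ref{thm:multi}}\label{pf:multi}

Divide all variables by $\tau\ge1$. An explanation becomes a pair $(G',F')$ of centered laws with
\[ \Var F'=\tau^{-2},\qquad M_{G'}(z)M_{F'}(z)=M_G(z)M_F(z/\tau). \]
As in \eqref{eq:jensen}, $M_{F'}(x)\le e^{Cx^2}$, with $C$ independent of $\tau$ and of the explanation. For $W\sim F'$, the Cauchy--Schwarz inequality gives
\[ |M_{F'}(z)-1|\le\E\big[|zW|e^{|zW|}\big]\le\sqrt2\,\tau^{-1}|z|\,e^{2C|z|^2}. \]
Therefore, for any $A\ge1$ and all sufficiently large $\tau$,
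\begin{equation}\label{eq:far}
\text{every zero of every such $M_{F'}$ has modulus greater than $A$.}
\end{equation}

If $G$ is not Gaussian, $M_G$ has a zero by \eqref{eq:had}. By \eqref{eq:far}, for large $\tau$ this zero is never assigned to the noise. Part (1) follows from Theorem \ref{thm:zeros}.

For (2), we show that removing distant zeros from $M_G$ cannot leave a probability law. Implied constants below depend only on $G$. The zeros of $M_G$ lie in a strip $|\re z|\le B$, since an extreme atom dominates the sum defining $M_G$ when $|\re z|$ is large. As $F$ is Gaussian, $Z_{F'}\subseteq Z_G$.

Suppose that $Z_{F'}$ is nonempty and \eqref{eq:far} holds. Put
\[ p_q:=\sum_{\zeta\in Z_{F'}}\zeta^{-q}\quad(q\ge3),\qquad \omega:=\sum_{\zeta\in Z_{F'}}|\zeta|^{-4}>0. \]
The $p_q$ are real. For $\zeta\in Z_{F'}$ we have $|\re\zeta^3|\le3B|\zeta|^2$ and $\arg\zeta=\pm\pi/2+O(1/A)$. Also $\sum_{\zeta\in Z_G}|\zeta|^{-3}<\infty$. Hence
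\begin{equation}\label{eq:pq}
|p_3|\le3B\omega,\qquad p_4=\omega+O(\omega/A),\qquad |p_q|\le\omega/A\ \ (q\ge5),\qquad \omega=O(1/A).
\end{equation}
By \eqref{eq:had}, the Gaussian factor of $M_{F'}$ equals $M_F(z/\tau)$. So near the origin,
\[ \frac{M_{G'}(z)}{M_G(z)}=\exp\Big(\sum_{q\ge3}\frac{p_qz^q}q\Big)=:\sum_{q\ge0}d_qz^q. \]
Comparing Taylor coefficients shows that, for every polynomial $f$,
\begin{equation}\label{eq:poly}
\int f\,dG'=\sum_qd_q\int f^{(q)}dG.
\end{equation}

By Hermite interpolation, choose a real polynomial $Q$ such that $Q(x+u)=u-u^3/2+O(u^4)$ as $u\to0$, at every atom $x$ of $G$. Then $f:=Q^2$ is nonnegative, and $f(x+u)=u^2-u^4+O(u^5)$. Thus $f=f'''=0$ and $f^{(4)}=-24$ on the support of $G$.

We have $d_1=d_2=0$ and $d_4=p_4/4$. By \eqref{eq:pq}, $d_q=O(\omega/A)$ for $5\le q\le\deg f$. So \eqref{eq:poly} reads
\[ 0\le\int f\,dG'=-6\omega+O(\omega/A). \]
This is impossible once $A$ exceeds a constant depending only on $G$. Fix such an $A$, and choose $\tau_0(G)$ so that \eqref{eq:far} holds for $\tau\ge\tau_0(G)$. Then $Z_{F'}$ is empty, so $F'$ is Gaussian and $G'=G$. \qed

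\subsection{Proof of Corollary \ref{cor:ex}}\label{pf:ex}

Let $S_1,S_2,S_3$ be independent uniform signs. In (1) and (2), the signal is $sS_1+X'$, where $X'$ is independent of $S_1$ and $\Var X'\le s^2$. In (1), $s=\tau/2$ and $X'$ is uniform on $[-s,s]$. In (2), $s=(1+\alpha)\tau/2$ and $X'=(1-\alpha)\tau S_2/2$. If $s>1$, then $\varphi_H$ vanishes at $\pi/(2s)<\pi/2$, so $\Gamma(H)>0$. If $s\le1$, Theorem \ref{thm:weak} applies, with $k=1$ if $\rho\le1$ and $k=2$ otherwise.

In (3), the signal is $\tau(S_1+S_2+S_3)$, and $\varphi_H$ has a triple zero at $t_0=\pi/(2\tau)$. If $\tau>1$, then $\Gamma(H)>0$ as before. Theorem \ref{thm:weak} gives $\Gamma(H)=0$ in three ranges: with $k=1$ for $\tau^2\le1/3$, with $k=2$ for $1/3\le\tau^2\le1/2$, and with $k=3$ for $2/3\le\tau^2\le1$.

It remains to treat $1/2<\tau^2<2/3$. Here $3/V>1$. If $\Gamma(H)=0$, then \eqref{eq:share} requires an explanation whose noise $W$ receives the zero at least twice. Then $\E\cos t_0W=\E[W\sin t_0W]=0$. We claim that
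\begin{equation}\label{eq:trig}
x^2+2x\sin x\ge\tfrac{\pi^2}2(1-\cos x)\qquad(x\in\mathbb R).
\end{equation}
Taking expectations at $x=t_0W$ gives $t_0^2\ge\pi^2/2$, that is, $\tau^2\le1/2$. This is a contradiction.

To check \eqref{eq:trig}, note that both sides are even, and that $x^2-2x\ge\pi^2$ for $x\ge2\pi$. For $x=2u$ with $0<u<\pi$, the claim is $(u/\sin u)^2+2u\cot u\ge\pi^2/4$. The left side has derivative $2\cot u\,(1-u^2/\sin^2u)$. It is therefore smallest at $u=\pi/2$, where equality holds. \qed

\section{Concluding remarks}\label{sec:conc}

Without knowledge of the noise law, clusters in the data are useful only if they can be attributed to the signal. The noise variance alone often settles this. For two-valued signals in Gaussian noise, it settles it completely when $\rho>1$, and leaves nothing to gain when $\rho\le1$.

The estimator $\bsth_*$ serves to identify the optimal risk. We have neither an efficient algorithm nor a convergence rate for it. The explicit estimator $\bsth_S$ has the correct threshold for two equal clusters, but we do not claim that it attains the minimax risk.

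The constant $\tau_0(G)$ in Theorem \ref{thm:multi} is not explicit. A sum of $L-1$ independent signs takes $L$ values, has variance $L-1$, and permits no safe gain in Gaussian noise by Theorem \ref{thm:weak}. Does every $L$-valued signal of variance greater than $L-1$ permit one? Theorem \ref{thm:two} shows that this is so for $L=2$.

\appendix

\subsection{Proof of Lemma \ref{lem:cos}}

Let $u:=st$ and $f(x):=\cos x+x^2\sin u/(2u)$. Then $f'(x)=x(\sin u/u-\sin x/x)$. The function $\sin x/x$ decreases on $(0,\pi]$, and is below $1/\pi<\sin u/u$ beyond $\pi$. So the even function $f$ is minimized exactly at $\pm u$. For $W\sim P$, the inequality $\E f(tW)\ge f(u)$ reads $\re\varphi_P(t)\ge\cos u$. Equality forces $|W|=s$ almost surely, and the weights are then equal because $P$ is centered.

If $u<\pi/2$, the Cauchy--Schwarz inequality gives
\[ |\varphi_P'(t)|=\big|\E[W(e^{\ii tW}-\varphi_P(t))]\big|\le s\sqrt{1-|\varphi_P(t)|^2}\le s\sin u\le s\tan u\,|\varphi_P(t)|. \]

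\subsection{Proof of Lemma \ref{lem:conc}}

Let $U:=\langle\bst-\bar\theta\mathbf 1,\bw\rangle/n$, so that $\E U^2=\rho_n/n$. The first bound follows from the fourth moment assumption and the identities
\[ \xi=U+(\norm\bw^2/n-1)-\bar w^2,\qquad \hat V-1-\rho_n=U+\xi. \]

Write $\tilde y_j=x_j-\bar w$, where the $x_j:=\theta_j-\bar\theta+w_j$ are independent. Let $h=h_k$ with $k\le J_n$. The averages of $h(x_j)$ and of $w_jh(x_j)$ have means $\E_{e_n}h(Y)$ and $\E_{e_n}[Wh(Y)]$, and variances at most $\norm h_\infty^2/n$. Replacing $x_j$ by $\tilde y_j$ changes either average by at most $\norm{h'}_\infty/\sqrt n$ in $L^1$. So each of these $2J_n$ deviations has expected modulus at most $(\log n)/\sqrt n$. Markov's inequality and a union bound give the estimate for $\mathbb P(A_n^c)$.

Finally, let $G_n\Rightarrow G$, so that $G_n*F\Rightarrow H$. On $A_n$, the second moments of $\hat H$ and of $G_n'*F_n'$, and their integrals of $h_1,\dots,h_{J_n}$, are within $2\epsilon_n$ of those of $G_n*F$. Both sequences are therefore tight, their second moments tend to $V$, and their characteristic functions tend to $\varphi_H$ at every rational point. This proves the last statement.

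\subsection{Proof of Lemma \ref{lem:compact}}

Pass to a subsequence attaining the lower limit. The variances are bounded, so along a further subsequence $G_n'$ and $F_n'$ converge weakly to centered laws $G'$ and $F'$, with $G'*F'=H$. By Fatou's lemma, $\Var G'\le\rho$ and $\Var F'\le1$. These variances add up to $V$, so both bounds are equalities, and $e:=(G',F')$ belongs to $\mathcal E(H)$. The variables $Wh(X+W)$ have bounded second moments, so they are uniformly integrable. Their expectations therefore converge to $\langle m_e,h\rangle$.

\end{document}
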